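# Sharp Bounds for Tuning the Elastic Net Across Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Nguyen and Sharma proved that the Elastic Net validation loss class with $p$ features has pseudo-dimension $\Theta(p)$. They deduced that $O(p/\epsilon^2)$ problem instances suffice to tune its two penalties. We sharpen both results. The pseudo-dimension equals $p\log_2 9+O(\log p)$. With $n\le p$ training examples per instance it is $\Theta(n\log(1+p/n))$, and it is asymptotic to $2n\log_2(p/n)$ as $p/n\to\infty$. We then determine the minimax number of instances up to constant factors, under the boundedness assumptions of that work. For fixed data bounds and a fixed search box, it is $\Theta((\log p+\log(1/\delta))/\epsilon^2)$. The lower bound holds for every learner. The logarithmic upper bound extends to logistic regression with both penalties.

## 1 Introduction

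The Elastic Net [14] fits a linear model to a training set $(X,y)$ by solving

$$\hat\beta(\lambda)=\operatorname*{argmin}_\beta F_\lambda(\beta),\qquad F_\lambda(\beta)=l(\beta;X,y)+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2, \tag{1}$$

where $l$ is half the mean squared error. In data-driven tuning, a learner sees regression problems drawn from an unknown distribution and must choose one $\lambda=(\lambda_1,\lambda_2)$ for future problems. How many problems must it see?

The best distribution-free answer we know is due to Balcan, Nguyen and Sharma [1]. They show that the pseudo-dimension of the validation loss class is $O(p)$, and that $p$ LASSO instances can be shattered. For bounded data and a bounded search box, they conclude that

$$O\Big(\frac{H^2}{\epsilon^2}\Big(p+\log\frac1\delta\Big)\Big)$$

instances suffice, where $H$ bounds the loss. Their lower bound uses as many training examples as features, so it does not cover the high-dimensional regime. It also gives no margin, so it does not show that this many instances are necessary.

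Let $n$ bound the number of training examples in an instance, and put $r=\min\{n,p\}$. Our results are as follows.

- For $n\ge p$, including the setting of [1], the pseudo-dimension is $p\log_2 9+O(\log p)\approx 3.17p$. For $n\le p$ it is $\Theta(n\log(1+p/n))$, and we find the leading constant when $p/n\to\infty$ (Corollary 3.3).
- Suppose the labels are bounded by $R_2$ and $\lambda\in[\lambda_{\min},\lambda_{\max}]^2$. The term $p$ in the sample bound above can be replaced by
$$\min\big\{r\log(1+p/r),\ \log(2+p\lambda_{\min}/R_2^2)\big\}$$
(Theorem 4.2). This is an exponential improvement in $p$ and needs no further assumption.
- We prove a matching lower bound for all learners (Theorem 4.4). Its constants depend only on $\lambda_{\max}/\lambda_{\min}$.
- We give a guarantee for logistic regression with both penalties (Corollary 4.5), a case left open in [1].

### 1.1 Related work

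**Tuning regression across instances.** Balcan et al. [2] introduced the problem and proved an $O(p^2)$ pseudo-dimension bound, which [1] reduced to $O(p)$. Le et al. [3] and Nguyen and Nguyen [4] treat general piecewise polynomial objectives; for the Elastic Net, [3] recovers $O(p)$. Balcan, Goyal and Sharma [5] obtain distribution-dependent bounds when the examples within each instance are i.i.d., which we do not assume. Logarithmic capacity bounds for ridge regression appear in [5, 6].

**Stability in the hyperparameters.** Feng and Simon [7] use Lipschitz dependence on the penalties to analyze split-sample validation. Sharma [6] studies additive approximation of the empirical optimum for a fixed $\lambda_2>0$. For a fixed box, a logarithmic upper bound can also be derived from Lipschitz estimates by a standard covering argument. Section 4 adds the correct joint dependence on the parameters and the matching lower bound.

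**Long regularization paths.** Exponentially long paths were constructed by Gärtner, Jaggi and Maria [9] and by Mairal and Yu [8]. We borrow from [8] the idea of adding training rows at separated scales. Here the ridge term lets one row serve many features. Rörig, Witte and Ziegler [10] prove a related result for planar sections of zonotopes. Composition of triangle waves comes from neural network theory [11, 12], and encoding repeated folds by linear constraints appears in [13].

## 2 Problem setting

A problem instance is $P=(X,y,X_{\rm val},y_{\rm val})$, and its validation loss is $h(\lambda,P)=l(\hat\beta(\lambda);X_{\rm val},y_{\rm val})$. Let $\Pi_{n,p}$ be the set of instances with at most $n$ training examples and at most $p$ features. Define

$$\mathcal H_{n,p}=\{h(\lambda,\cdot):\Pi_{n,p}\to\mathbb R_{\ge0}\mid\lambda\in\mathbb R_{>0}^2\}.$$

The setting of [1] is $n=\infty$. Our upper bounds allow validation sets of any size, and our lower bounds use one validation example per instance.

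Fix a compact search space $\Lambda$. An *$(\epsilon,\delta)$-learner* receives $N$ i.i.d. instances from an unknown distribution $\mathcal D$. For every admissible $\mathcal D$, with probability at least $1-\delta$, it returns $\hat\lambda\in\Lambda$ such that

$$\mathbb E_{P\sim\mathcal D}\,h(\hat\lambda,P)\le\min_{\lambda\in\Lambda}\mathbb E_{P\sim\mathcal D}\,h(\lambda,P)+\epsilon .$$

## 3 Sharp pseudo-dimension bounds for Elastic Net hyperparameter tuning

### 3.1 Optimality conditions and triangle waves

Write $\operatorname{soft}_c(z)=\operatorname{sign}(z)(|z|-c)_+$. Rescaling the training data puts the training loss in the form $\frac12\|y-X\beta\|_2^2$. If $x_j$ denotes column $j$ of $X$, then $\beta$ solves (1) if and only if

$$2\lambda_2\beta_j=\operatorname{soft}_{\lambda_1}\big(x_j^\top(y-X\beta)\big)\quad\text{for all }j. \tag{2}$$

For any convex training loss, strong convexity gives

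$$F_\lambda(\beta)-F_\lambda(\hat\beta(\lambda))\ge\lambda_2\|\beta-\hat\beta(\lambda)\|_2^2. \tag{3}$$

Both of our lower bounds use the triangle wave $W(s)=\operatorname{dist}(s,2\mathbb Z)$. It is 1-Lipschitz, takes values in $[0,1]$, and satisfies

$$W(kW(s))=W(ks)\quad\text{for every integer }k. \tag{4}$$

### 3.2 Upper bound

Let $K=K(r,p)=\sum_{i=0}^r\binom pi2^i$. Then $3^r\le K\le(2ep/r)^r$, and $K=3^p$ when $r=p$.

**Theorem 3.1.** $\operatorname{Pdim}(\mathcal H_{n,p})\le2\log_2K+O(\log\log K)$.

*Proof Sketch.* We refine the piecewise rational description in [1, 2]. By (2), the signs of $\hat\beta$ depend only on the position of the scaled residual among $p$ pairs of parallel hyperplanes in $\mathbb R^r$. These form at most $K$ regions. A threshold test on the loss therefore involves $O(rK)$ polynomials of degree $O(r)$ in two variables, and Warren's bound applies. The full proof is in Appendix B.1. $\square$

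### 3.3 Lower bound

**Theorem 3.2.** *Let $1\le k\le n$, and let $q_1,\dots,q_k$ be positive integers with $1+\sum_iq_i\le p$. Then*

$$\operatorname{Pdim}(\mathcal H_{n,p})>2\log_2\Big(q_1\prod_{i=2}^k(2q_i+1)\Big).$$

*Proof Sketch.* The first training row produces a triangle wave in either of two local coordinates of $\lambda$. Each later row, with $q$ new features, multiplies its frequency by $2q+1$. Waves of frequencies $1,2,4,\dots$ in the two coordinates give a shattered set. The full proof is in Appendix B.2. $\square$

**Corollary 3.3.** *If $n\ge p$, then*

$$(p-2)\log_29\ \le\ \operatorname{Pdim}(\mathcal H_{n,p})\ \le\ p\log_29+O(\log 2p).$$

*If $n\le p$, then*

$$2n\log_2\Big(1+\frac pn\Big)-4\ \le\ \operatorname{Pdim}(\mathcal H_{n,p})\ \le\ 2n\log_2\frac{2ep}{n}+O\big(\log(n\log3p)\big).$$

*Proof.* The upper bounds follow from Theorem 3.1, and the lower bounds are trivial for $p=1$. For $n\ge p\ge2$, apply Theorem 3.2 with $k=p-1$ and all $q_i=1$. This also gives the second lower bound when $n=p$. For $n<p$, take $k=n$ and all $q_i=q=\lfloor(p-1)/n\rfloor$. Then $2q+1\ge1+p/n$ and $q\ge(2q+1)/3$. $\square$

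## 4 Optimal sample complexity of hyperparameter tuning

**Assumption 1** (Bounded data). *All training and validation entries lie in $[-1,1]$.*

**Assumption 2** (Bounded search space). *$\Lambda=[a,\rho a]\times[\mu,\rho\mu]$, where $a,\mu>0$ and $\rho>1$.*

These are the assumptions of [1] in normalized form. There, features are bounded by $R_1$, labels are bounded by $R_2$, and $\lambda\in[\lambda_{\min},\lambda_{\max}]^2$. Dividing features by $R_1$ and labels by $R_2$ divides the loss by $R_2^2$ and gives

$$a=\frac{\lambda_{\min}}{R_1R_2},\qquad\mu=\frac{\lambda_{\min}}{R_1^2},\qquad\rho=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad\frac{a^2}{\mu}=\frac{\lambda_{\min}}{R_2^2}.$$

Since $\lambda_1\|\hat\beta\|_1\le F_\lambda(0)\le\frac12$, the validation loss is at most $\frac12(1+\frac1{2a})^2$.

### 4.1 Upper bound

The following lemma covers the solutions of any number of instances at once, with no dependence on the dimension.

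**Lemma 4.1.** *Let $l_1,\dots,l_N$ be finite, nonnegative, convex training losses with $l_i(0)\le1$, and let $\hat\beta_i(\lambda)$ be the corresponding solutions of (1). For every integer $J\ge1$, the set $(0,\infty)\times[\mu,\infty)$ can be partitioned into at most $J^3$ cells of diameter at most $5/(J\sqrt\mu)$ in the pseudometric*

$$\Big(\frac1N\sum_{i=1}^N\|\hat\beta_i(\lambda)-\hat\beta_i(\lambda')\|_2^2\Big)^{1/2}.$$

The proof is in Appendix C.1.

**Theorem 4.2.** *Suppose Assumption 1 holds, $\lambda_2\ge\mu$ on $\Lambda$, and $h\le H$ on $\Lambda\times\operatorname{supp}\mathcal D$. Then empirical risk minimization is an $(\epsilon,\delta)$-learner with*

$$N=O\Big(\frac{H^2}{\epsilon^2}\Big(\min\Big\{r\log\Big(1+\frac pr\Big),\ \log\Big(2+\frac p{\mu H}\Big)\Big\}+\log\frac1\delta\Big)\Big).$$

*The implied constant is absolute. Under Assumption 2 one may take $H=\frac12(1+\frac1{2a})^2$, and then $p/(\mu H)\le8pa^2/\mu$.*

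*Proof.* The first term in the minimum follows from Theorem 3.1 and Fact A.2.

For the second, the root mean squared validation error $\sqrt{2h}$ is $\sqrt p$-Lipschitz in $\beta$. Hence

$$|h(\lambda,P)-h(\lambda',P)|\le G\|\hat\beta(\lambda)-\hat\beta(\lambda')\|_2,\qquad G=\sqrt{2Hp}.$$

Put $\kappa=G/(H\sqrt\mu)$. By Lemma 4.1, on any sample the loss class has an $L_2$ cover of radius $sH$ and size at most $(1+5\kappa/s)^3$. The integral in Fact A.2 is therefore $O(\sqrt{\log(2+\kappa)})$. Finally, $\kappa^2=2p/(\mu H)$. $\square$

### 4.2 Lower bound

A statistical lower bound needs oscillations of order $H$, produced by bounded data and controlled on the whole search space. This calls for a second construction. Throughout this subsection, Assumptions 1 and 2 hold with $\rho a\le\frac12$, and we put

$$H=\frac1{2a^2},\qquad H'=\frac H{144\rho^2},\qquad\nu=\frac\mu{a^2}.$$

This $H$ bounds the loss because $a\le\frac12$.

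**Proposition 4.3.** *There is $C_0\ge1$, depending only on $\rho$, with the following property. Let $k,L\ge1$ and $q\ge2$ be integers, put $Q=q^k$, and suppose that $\vartheta:=C_0Q^4\sqrt{\nu/L}\le1$. For every affine map $t:[a,\rho a]\to[0,1]$ and every $Y\in\{0,1\}$, there is an instance $P\in\Pi_{2k+1,\,2Lkq}$ that satisfies Assumption 1, depends continuously on $t$, and obeys*

$$\big|h(\lambda,P)/H'-(W(Qt(\lambda_1))-Y)^2\big|\le\vartheta\quad\text{for all }\lambda\in\Lambda.$$

The proof is in Appendix C.2.

**Theorem 4.4.** *There are $c,C>0$, depending only on $\rho$, such that the following holds. Let $n\ge3$, $\min\{p,\,pa^2/\mu\}\ge C$, $0<\epsilon\le cH$ and $0<\delta\le\frac18$. Then every $(\epsilon,\delta)$-learner needs*

$$N\ge c\,\frac{H^2}{\epsilon^2}\Big(\min\Big\{r\log\Big(1+\frac pr\Big),\ \log\frac{pa^2}\mu\Big\}+\log\frac1\delta\Big).$$

*Proof Sketch.* We mix the instances of Proposition 4.3 so that the risk has about $Q/2$ separated, nearly tied minima. The KKM lemma lets us adjust the mixture until they are tied exactly, which is what permits arbitrarily small $\epsilon$. A bias of order $\epsilon/H$ then favors any chosen minimum, and the learner must identify it. The full proof is in Appendix C.3. $\square$

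Theorems 4.2 and 4.4 match throughout this range. In particular, fix $R_1,R_2$ and $0<\lambda_{\min}<\lambda_{\max}\le R_1R_2/2$. For $n\ge3$, large $p$ and small $\epsilon,\delta$, the minimax sample complexity is

$$\Theta\Big(\frac{\log p+\log(1/\delta)}{\epsilon^2}\Big).$$

The linear term in [1] is necessary only when $n=\Omega(p)$ and $\lambda_{\min}/R_2^2=e^{\Omega(p)}$.

### 4.3 An extension to Regularized Logistic Regression

**Corollary 4.5.** *Use the mean logistic loss, with labels $\pm1$, for both training and validation, and keep both penalties in (1). Let $H=1+1/a$. Under Assumptions 1 and 2, empirical risk minimization is an $(\epsilon,\delta)$-learner with*

$$N=O\Big(\frac{H^2}{\epsilon^2}\Big(\log\Big(2+\frac{pa^2}\mu\Big)+\log\frac1\delta\Big)\Big).$$

*Proof.* The training loss is convex and equals $\log2$ at zero. So Lemma 4.1 applies, and $h\le\log2+\|\hat\beta\|_1\le H$. The validation loss is $\sqrt p$-Lipschitz in $\beta$. Repeat the covering argument of Theorem 4.2 with $G=\sqrt p$. $\square$

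## 5 Conclusion and future work

We found the leading term of the Elastic Net pseudo-dimension for $n\ge p$ and for $p/n\to\infty$. We also found the minimax sample complexity for bounded data, which can be exponentially smaller than the pseudo-dimension bound. When $n/p$ tends to a constant in $(0,1)$, our bounds give the order of the pseudo-dimension but not its leading constant. Other open cases are the minimax rate when $\rho$ grows with the other parameters, and a lower bound to accompany Corollary 4.5.

## References

[1] M.-F. Balcan, A. T. Nguyen, D. Sharma. New bounds for hyperparameter tuning of regression problems across instances. NeurIPS, 2023.

[2] M.-F. Balcan, M. Khodak, D. Sharma, A. Talwalkar. Provably tuning the ElasticNet across instances. NeurIPS, 2022.

[3] T. Q. Le, A. T. Nguyen, V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406.

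[4] A. T. Nguyen, V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.

[5] M.-F. Balcan, S. Goyal, D. Sharma. Distribution-dependent generalization bounds for tuning linear regression across tasks. arXiv:2507.05084.

[6] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

[7] J. Feng, N. Simon. An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.

[8] J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. ICML, 2012.

[9] B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817.

[10] T. Rörig, N. Witte, G. M. Ziegler. Zonotopes with large 2D cuts. arXiv:0710.3116.

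[11] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[12] D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, 2017.

[13] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. Math. Oper. Res., 2001.

[14] H. Zou, T. Hastie. Regularization and variable selection via the elastic net. J. R. Stat. Soc. B, 2005.

[15] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

[16] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[17] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[18] B. Knaster, C. Kuratowski, S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. Fund. Math., 1929.

## A Classical results

A class *shatters* $N$ inputs if, for some $N$ thresholds, it realizes all $2^N$ above/below patterns on them. Its pseudo-dimension is the largest such $N$.

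**Fact A.1** (Warren's bound; see [15]). *A family of $s\ge2$ polynomials of degree at most $d\ge1$ in two variables realizes at most $(4eds)^2$ sign vectors in $\{-1,0,1\}^s$.*

**Fact A.2** (Chaining [16], combined with McDiarmid's inequality). *Suppose a class with values in $[0,H]$ has, on every sample, an $L_2$ cover of radius $sH$ and size at most $\mathcal N(s)$. With probability at least $1-\delta$ over $N$ samples, all empirical means are within*

$$O\Big(\frac H{\sqrt N}\Big(\int_0^1\sqrt{\log\mathcal N(s)}\,ds+\sqrt{\log(2/\delta)}\Big)\Big)$$

*of their expectations. If the pseudo-dimension is at most $d\ge1$, the integral can be taken to be $O(\sqrt d)$.*

**Fact A.3** (Fano and Bretagnolle–Huber; see [17]). *Suppose $M\ge2$ distributions have pairwise KL divergence at most $\Delta$. If a test identifies each of them from $N$ samples with error probability at most $\delta$, then $N\Delta+\log2\ge(1-\delta)\log M$ and $N\Delta\ge\log\frac1{4\delta}$.*

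**Fact A.4** (KKM lemma [18]). *Let $C_j$ be closed subsets of a simplex, one for each vertex. Suppose each point lies in some $C_j$ for which its $j$th barycentric coordinate is positive. Then $\bigcap_jC_j\ne\emptyset$.*

## B Lemmas and proof details for Section 3

In this appendix the training loss is $\frac12\|y-X\beta\|_2^2$.

### B.1 Upper bound

*Proof of Theorem 3.1.* Fix an instance and a threshold. Apply an orthogonal transformation to the rows, discard rows where $X$ vanishes, and pad with zeros. We may then assume $X\in\mathbb R^{r\times p}$. By (2), the vector $\theta=(y-X\hat\beta)/\lambda_1$ satisfies

$$\hat\beta=\frac{\lambda_1}{2\lambda_2}\operatorname{soft}_1(X^\top\theta).$$

Any $p$ families of at most two parallel hyperplanes cut $\mathbb R^r$ into at most $K(r,p)$ regions. Indeed, by induction each hyperplane of the last family is cut into at most $K(r-1,p-1)$ pieces, and each piece adds one region. The recurrence $K(r,p)=K(r,p-1)+2K(r-1,p-1)$ completes the induction.

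Apply this to the hyperplanes $x_j^\top\theta=\pm1$. There are at most $K$ regions. The number of facets is at most

$$2pK(r-1,p-1)=\sum_{i\le r}i\binom pi2^i\le rK.$$

Each facet borders two regions, so at most $2rK$ inequalities describe all the closed regions.

On a closed region, $\operatorname{soft}_1(X^\top\theta)=DX^\top\theta-s$ for a fixed $s\in\{0,\pm1\}^p$, where $D=\operatorname{diag}(|s_j|)$. Define

$$\theta^s=(2\lambda_2I+XDX^\top)^{-1}\Big(\frac{2\lambda_2}{\lambda_1}y+Xs\Big),\qquad\beta^s=\frac{\lambda_1}{2\lambda_2}(DX^\top\theta^s-s).$$

Then $y-X\beta^s=\lambda_1\theta^s$. So $\beta^s=\hat\beta$ whenever $\theta^s$ lies in its own closed region. This happens for any closed region that contains the true $\theta$.

Let $\Delta_s=\det(2\lambda_2I+XDX^\top)>0$. The quantities $\lambda_1\Delta_s$ and $\lambda_2\Delta_s$, and the entries of $\lambda_1\Delta_s\theta^s$ and $\lambda_2\Delta_s\beta^s$, are polynomials in $\lambda$ of degree at most $r+1$. Clear these positive denominators in the facet inequalities and in the loss test for each $\beta^s$. The threshold test is then decided by the signs of at most $(2r+1)K$ polynomials of degree at most $2r+2$.

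If $N$ instances are shattered, Fact A.1 gives

$$2^N\le\big(4e(2r+2)(2r+1)KN\big)^2.$$

Since $r\le\log_3K$, this implies $N=O(\log K)$. Substituting back proves the theorem. $\square$

### B.2 Lower bound

Let $\lambda^\circ=(1,\frac12)$, and for $g\in\{0,1\}$ put

$$\phi_g(\lambda)=\frac{2\lambda_2}{\lambda_1(2\lambda_2+g)}.$$

These are local coordinates, with inverse $\lambda_1=1/\phi_0$ and $2\lambda_2=\phi_1/(\phi_0-\phi_1)$. For $t=(t_0,t_1)\in[0,1]^2$ and small $\eta>0$, define $\lambda^\eta(t)$ by

$$\phi_g(\lambda^\eta(t))=\phi_g(\lambda^\circ)+\eta t_g,\qquad g=0,1.$$

Then $\lambda^\eta(t)\to\lambda^\circ$ as $\eta\to0$.

Fix a finite set $T\subset[0,1]^2$. Call $f:T\to\mathbb R$ *$(k,m)$-realizable* if, for each small $\eta$, there are a training set with $k$ rows and $m$ features and an affine function $A_\eta$, such that

$$A_\eta\big(\hat\beta(\lambda^\eta(t))\big)\to f(t)\quad\text{as }\eta\to0,\text{ for every }t\in T.$$

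**Lemma B.1** (The first row). *Let $g\in\{0,1\}$, let $q\ge1$ be an integer, and let $0<\omega\le q$. Then $t\mapsto W(\omega t_g)$ is $(1,q+1)$-realizable.*

*Proof.* This function is a linear combination of $(t_g-j/\omega)_+$ for $0\le j<q$. Put $\tau_j=\phi_g(\lambda^\circ)+\eta j/\omega$. Use one row with response $y>0$ and feature values $x_*=g$ and $x_j=1/(y\tau_j)$. By (2), its residual $z$ satisfies

$$z+\frac{g\operatorname{soft}_{\lambda_1}(gz)}{2\lambda_2}+\sum_j\frac{x_j\operatorname{soft}_{\lambda_1}(x_jz)}{2\lambda_2}=y.$$

Thus $0\le z\le y$. Let $y\to\infty$ with $\lambda$ and $\eta$ fixed. The sum is $O(1/y)$, and the middle term is $gz/(2\lambda_2)+O(1)$. Hence $z/y\to\lambda_1\phi_g(\lambda)$. At $\lambda=\lambda^\eta(t)$, equation (2) gives

$$\frac{\tau_j}\eta\hat\beta_j\to\frac{\lambda_1}{2\lambda_2}(t_g-j/\omega)_+ .$$

For each $\eta$, choose $y$ so that all these errors are at most $\eta$ on $T$. Since $\lambda_1/(2\lambda_2)\to1$ as $\eta\to0$, the lemma follows. $\square$

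**Lemma B.2** (Adding a row). *If $u$ is $(k,m)$-realizable, then every linear combination of $1$, $u$ and $\operatorname{soft}_{2j-1}(u)$, $1\le j\le q$, is $(k+1,m+q)$-realizable.*

*Proof.* Let $F_\lambda$ and $A_\eta$ realize $u$. Set $c_1=0$, $c_{j+1}=c_j+2/j$ and $\kappa_j=1+\gamma c_j$, where $\gamma>0$ is chosen below. With new coefficients $\xi\in\mathbb R^q$, consider

$$F_\lambda(\beta)+\frac12\Big(\sqrt\gamma A_\eta(\beta)-\sum_j\frac{\xi_j}{\sqrt\gamma\,\kappa_j}\Big)^2+\lambda_1\|\xi\|_1+\lambda_2\|\xi\|_2^2.$$

This is an Elastic Net objective with one more row and $q$ more features. Let $(\beta',\xi)$ minimize it. Comparing with $(\hat\beta,0)$ and using (3), we get

$$\lambda_2\|\beta'-\hat\beta\|_2^2\le\gamma A_\eta(\hat\beta)^2/2.$$

Choose $\gamma\le\eta$ so small that $|A_\eta(\beta')-A_\eta(\hat\beta)|\le\eta$ on $T$. Then $U:=A_\eta(\beta')\to u(t)$.

Write $\zeta=\xi/\gamma$, and let $\sqrt\gamma\,z$ be the residual of the new row. By (2),

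$$\zeta_j=\frac{\operatorname{soft}_{\lambda_1\kappa_j}(z)}{2\lambda_2\gamma\kappa_j},\qquad U=z+\sum_j\frac{\zeta_j}{\kappa_j}.$$

So $U$ is an odd, increasing, piecewise linear bijection of $z$, and each $\zeta_j$ is an odd, continuous, piecewise linear function of $U$. The positive breakpoints occur at $z=\lambda_1\kappa_i$, that is, at

$$U=b_i:=\lambda_1\kappa_i+\frac{\lambda_1}{2\lambda_2}\sum_{j<i}\frac{c_i-c_j}{\kappa_j^2}.$$

All $\zeta_j$ vanish on $[0,b_1]$. On $[b_i,b_{i+1}]$, with $b_{q+1}=\infty$, the slope of $\zeta_j$ is zero for $j>i$. For $j\le i$ it equals

$$\frac{\kappa_j^{-1}}{2\lambda_2\gamma+\sum_{l\le i}\kappa_l^{-2}}.$$

As $\eta\to0$, this slope tends to $1/i$, and $b_i\to1+\sum_{j<i}(c_i-c_j)=2i-1$. Hence $j\zeta_j+\sum_{l>j}\zeta_l$ vanishes on $[0,b_j]$ and has limiting slope $1$ afterwards. It therefore converges to $\operatorname{soft}_{2j-1}(u(t))$. These expressions and $U$ are affine in $(\beta',\xi)$, which proves the lemma. $\square$

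*Proof of Theorem 3.2.* For $v\in[0,1]$, put $u=(2q+1)(2v-1)$. As a function of $u$, the quantity $W((2q+1)v)-\frac12$ is odd and piecewise linear, with breakpoints $\pm1,\pm3,\dots,\pm(2q-1)$. By Lemma B.2, one row and $q$ features therefore turn a realizable $v$ into $W((2q+1)v)$.

Let $M=q_1\prod_{i\ge2}(2q_i+1)$. By Lemma B.1 and (4), the function $W(\omega t_g)$ is $(k,1+\sum_iq_i)$-realizable for all $0<\omega\le M$ and both values of $g$.

Put $d=\lfloor\log_2M\rfloor+1$. The map $v\mapsto W(2v)$ sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. Hence there are $2^d$ points $s\in(0,1)$ at which the numbers $W(2^is)-\frac12$, $0\le i<d$, take all strict sign patterns. Let $T$ be the set of pairs of these points.

Realize each of the $2d$ functions $W(2^it_g)$, and give its training set one validation example whose residual is $A_\eta(\beta)$. For small $\eta$, the loss at $\lambda^\eta(t)$ is above or below $\frac18$ according to whether $W(2^it_g)$ is above or below $\frac12$. So these $2d>2\log_2M$ instances are shattered. $\square$

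## C Lemmas and proof details for Section 4

### C.1 Covering the solutions

*Proof of Lemma 4.1.* Consider one instance. Write $\beta,\beta'$ for its solutions at $\lambda,\lambda'$, and $V(\lambda)\in[0,1]$ for its optimal value. Put $u=\lambda_2^{-1/2}$ and $u'=\lambda_2'^{-1/2}$, so that $\|\beta\|_2\le u$ and $\|\beta'\|_2\le u'$.

If $\lambda_1=\lambda_1'$, adding (3) for the two parameters gives

$$(\lambda_2+\lambda_2')\|\beta-\beta'\|_2^2\le(\lambda_2-\lambda_2')(\|\beta'\|_2^2-\|\beta\|_2^2)\le|\lambda_2-\lambda_2'|(u+u')\|\beta-\beta'\|_2.$$

Therefore

$$\|\beta-\beta'\|_2\le\frac{|u^2-u'^2|(u+u')}{u^2+u'^2}\le2|u-u'|. \tag{5}$$

If instead $\lambda_2=\lambda_2'\ge\mu$ and $\lambda_1\le\lambda_1'$, then

$$\mu\|\beta-\beta'\|_2^2\le F_\lambda(\beta')-F_\lambda(\beta)\le V(\lambda')-V(\lambda). \tag{6}$$

Let $\bar V$ be the average of $V$ over the $N$ instances. Given $\lambda$, keep $\lambda_1$ and round $u$ up to a multiple of $1/(J\sqrt\mu)$. This gives a point $\tilde\lambda$ with $\tilde\lambda_2\ge\mu$. Classify $\lambda$ by $\tilde\lambda_2$, which has $J$ possible values, and by which of $J^2$ equal subintervals of $[0,1]$ contains $\bar V(\tilde\lambda)$.

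By (5), rounding moves a point by at most $2/(J\sqrt\mu)$. By averaging (6), two rounded points from one cell are within $1/(J\sqrt\mu)$ of each other. The triangle inequality finishes the proof. $\square$

### C.2 Triangle waves from bounded data

*Proof of Proposition 4.3.* All implied constants depend only on $\rho$.

**Step 1: Normalization.** Take a base instance with validation label zero. Multiply its training design by $\sigma=2\rho a\le1$. Then replace every feature by $L$ identical copies, in both training and validation. By uniqueness of the solution, the copies receive equal coefficients. The new loss at $\lambda$ is therefore $\sigma^{-2}$ times the base loss at $(\lambda_1/\sigma,\ \lambda_2/(L\sigma^2))$.

Put $\nu'=\nu/L\le1$ and note that $\sigma^{-2}/72=H'$. It suffices to treat the parameters

$$\lambda_1\in I=\Big[\frac1{2\rho},\frac12\Big],\qquad0<\lambda_2\le\nu'.$$

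Given an affine $t:I\to[0,1]$, we build a base instance with at most $2kq$ features such that $72h$ is within $\vartheta$ of $(W(Qt(\lambda_1))-Y)^2$. Extend $t$ affinely to $\mathbb R$; its coefficients are $O(1)$.

**Step 2: The instance.** Use variables $w_*$ and $w_{i,d}$ for $1\le i\le k$ and $0\le d\le q$. There are $1+k(q+1)\le2kq$ of them. Define

$$s_i=\sum_dw_{i,d},\qquad z_i=\sum_d\frac dq\,w_{i,d},\qquad m_i=\sum_d\frac{d^2}{q^2}\,w_{i,d},\qquad v_i=\sum_dW(d)\,w_{i,d}.$$

Let $\gamma_k=\frac16$, let $\gamma_i=\frac1{6k}$ for $i<k$, and let $B=3q^2$. Set

$$S=w_*+\sum_i\gamma_is_i,\qquad v_0=t\Big(\frac34(1-S)\Big),\qquad\Gamma=\frac13\sum_iB^{1-i}m_i=:\sum_{i,d}g_{i,d}w_{i,d}.$$

Here $0\le g_{i,d}\le1$. Let $\zeta=c_1k^{-3}$ and $\eta=\zeta\sqrt{\nu'}$, where $c_1\le\frac34$ is a small constant. The regression coefficients are

$$\beta_*=w_*,\qquad\beta_{i,d}=(\gamma_i+\eta g_{i,d})w_{i,d}.$$

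Thus $\|\beta\|_1=S+\eta\Gamma$ whenever $\beta\ge0$.

Put $\kappa=\sqrt3/2$. Define $\tilde X$ and $\tilde y$ by letting the $2k+1$ entries of $\tilde y-\tilde X\beta$ be

$$\kappa(1-S),\qquad\sqrt\zeta\,(z_i-v_{i-1}),\qquad\sqrt\zeta\,(s_i-1)\qquad(1\le i\le k).$$

Each column of $\tilde X$ has first entry $\kappa-O(k\eta)$ and at most four other nonzero entries, each of size $O(k\sqrt\zeta)$. Also $\|\tilde y-\kappa e_1\|_2=O(\sqrt{k\zeta})$. For small $c_1$, all columns and $\tilde y$ therefore lie within distance

$$\frac{\min\{0.1,\ 1/(4\rho)\}}{\sqrt{2k+1}}$$

of $\kappa e_1$.

Choose an orthogonal matrix $U$ with $Ue_1=\mathbf 1/\sqrt{2k+1}$, and set $(X,y)=\sqrt{2k+1}\,U(\tilde X,\tilde y)$. All entries have absolute value at most $\kappa+0.1<1$. The training loss is $\frac12\|\tilde y-\tilde X\beta\|_2^2$.

The validation example has label zero and prediction $(v_k-Ys_k)/6$. As a linear form in $\beta$, this prediction has coefficients in $[-1,1]$. The whole instance is continuous in $t$.

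**Step 3: The solution is nonnegative.** The optimal residual has norm at most $\|\tilde y\|_2\le1$. So its inner product with every column of $\tilde X$ is within $1/(4\rho)\le\lambda_1/2$ of $\kappa^2(1-S)$. By (2), the solution cannot have both a positive and a negative coefficient. If it has no positive coefficient, then $S\le0$. All the inner products then exceed $-\lambda_1$, so no coefficient is negative.

**Step 4: Comparison with an exact wave.** Let $S^\circ=1-\frac43\lambda_1\ge\frac13$. For $w\ge0$, the objective equals a constant plus

$$\frac38(S-S^\circ)^2+\frac\zeta2\sum_i\big[(z_i-v_{i-1})^2+(s_i-1)^2\big]+\lambda_1\eta\Gamma+\lambda_2\|\beta\|_2^2.$$

We define a comparison point $w^\circ$. Let $w^\circ_{i,\cdot}$ be a probability vector supported on two consecutive integers, with mean $qW(q^{i-1}t(\lambda_1))$. Let $w_*^\circ=S^\circ-\sum_i\gamma_i\ge0$. Since $W$ is affine between consecutive integers, (4) gives

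$$s_i^\circ=1,\qquad z_i^\circ=v_{i-1}^\circ,\qquad v_i^\circ=W(q^it(\lambda_1)).$$

Moreover, $\|\beta^\circ\|_2\le S^\circ+\eta\Gamma^\circ\le2$. From now on $w$ denotes the optimum. Put

$$R^2=(S-S^\circ)^2+\sum_i\big[(z_i-v_{i-1})^2+(s_i-1)^2\big].$$

Comparing objective values gives

$$\frac\zeta2R^2+\lambda_1\eta(\Gamma-\Gamma^\circ)\le4\nu'. \tag{7}$$

**Step 5: The cost controls the output.** Fix $i$, and let $\{j,j+1\}\subseteq\{0,\dots,q\}$ contain the support of $w^\circ_{i,\cdot}$. The linear form

$$G=\sum_d(d-j)(d-j-1)w_{i,d}=q^2m_i-(2j+1)qz_i+j(j+1)s_i$$

vanishes at $w^\circ$. Hence

$$G\le q^2\big[m_i-m_i^\circ+2|z_i-z_i^\circ|+|s_i-1|\big].$$

Let $\ell$ be the affine function that agrees with $W$ on $[j,j+1]$. It has slope $\pm1$, and $|\ell(0)|\le q$. If an integer $d$ is at distance $x\ge1$ from $\{j,j+1\}$, then

$$|W(d)-\ell(d)|\le2x\le x(x+1)=(d-j)(d-j-1).$$

Since $w\ge0$, it follows that

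$$|v_i-v_i^\circ|\le G+q|z_i-z_i^\circ|+q|s_i-1|.$$

Write $E_i=|v_i-v_i^\circ|$. Using $|z_i-z_i^\circ|\le E_{i-1}+|z_i-v_{i-1}|$, we obtain

$$E_i\le B\Big[E_{i-1}+\frac{m_i-m_i^\circ}3+|z_i-v_{i-1}|+|s_i-1|\Big].$$

Multiply by $B^{-i}$ and sum over $i$. Since $E_0=O(|S-S^\circ|)$, the quantity $E=E_k+|s_k-1|$ satisfies

$$B^{-k}E\le\Gamma-\Gamma^\circ+AR\quad\text{for some }A=O(\sqrt k).$$

Combining this with (7) gives

$$\lambda_1\eta B^{-k}E\le4\nu'+\eta AR-\frac\zeta2R^2\le4\nu'+\frac{\eta^2A^2}{2\zeta}.$$

Therefore $E=O(k^3B^k\sqrt{\nu'})=O(Q^4\sqrt{\nu'})$, because $k^33^k=O(4^k)$ and $4^k\le Q^2$. Choose $C_0$ so that $3E\le\vartheta\le1$. Then $72h=(v_k-Ys_k)^2$ is within $2E+E^2\le\vartheta$ of $(W(Qt(\lambda_1))-Y)^2$. $\square$

### C.3 The minimax lower bound

*Proof of Theorem 4.4.* Let $D=\min\{r\log(1+p/r),\ \log(p/\nu)\}$.

**Step 1: Choice of parameters.** We find $k,q,L$ such that $Q=q^k\ge4$ and

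$$2k+1\le n,\qquad2Lkq\le p,\qquad\vartheta\le10^{-5}Q^{-2},\qquad\log Q=\Omega(D).$$

The third condition reads $Q^{12}\le c_2L/\nu$ for a constant $c_2>0$ depending on $\rho$. Put $p'=\min\{p,p/\nu\}\ge C$.

Suppose first that $D\le100\log p'$. Take $k=1$, $q=\lfloor p'^{1/14}\rfloor$ and $L=\lfloor p/(2q)\rfloor$. Then $L/\nu\ge p'/(4q)\ge q^{13}/4$, and all the conditions hold for large $C$.

Suppose instead that $D>100\log p'$. Then $p'=p$, $\log(1/\nu)\ge D/2$ and $r>50$. Take

$$L=1,\qquad q=\lfloor4p/r\rfloor,\qquad k=\Big\lfloor\frac D{48\log q}\Big\rfloor.$$

Since $1+p/r\le q\le p$, we have $2\le k\le r/48$, which gives the two size conditions. Also $D/96\le\log Q\le D/48$. Hence $Q^{12}\le e^{D/4}\le e^{-D/4}/\nu\le c_2/\nu$ for large $C$.

**Step 2: A family of distributions.** Let $M=\lfloor Q/2\rfloor\ge2$, and rescale $\lambda_1\in[a,\rho a]$ affinely to $u\in[0,M-1]$. For $\omega,\varphi\in[0,2]$, let $P(\omega,\varphi,Y)$ be the instance of Proposition 4.3 with $t=(\omega u+\varphi)/Q$.

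For $b=(b_0,\dots,b_{M-1})$ with $\|b\|_1\le1$, define $\mathcal D_b$ as follows. With probability $\frac12$, return $P(2,0,0)$. Otherwise draw $\omega$ uniformly from $\{2l/M:0\le l<M\}$ and, independently, $\varphi$ uniformly from $[0,2]$. Return $P(\omega,\varphi,Y)$, where

$$\Pr(Y=1\mid\omega,\varphi)=\frac12+\frac14\sum_jb_j\cos\big(\pi(\omega j+\varphi)\big).$$

The normalized risk $\mathcal R_b(\lambda)=(2/H')\,\mathbb E_{\mathcal D_b}h(\lambda,P)$ is continuous in $\lambda$ and affine in $b$. Write $\mathcal R_b=\mathcal R_0+\sum_jb_j\Psi_j$.

For uniform $\varphi$, the value $W(\omega u+\varphi)$ is uniform on $[0,1]$. We also have the Fourier series

$$1-2W(s)=\frac8{\pi^2}\sum_{i\ge1\text{ odd}}\frac{\cos(\pi is)}{i^2}.$$

Integrating over $\varphi$ and applying Proposition 4.3 gives

$$\Big|\mathcal R_0-\frac13-4\operatorname{dist}(u,\mathbb Z)^2\Big|\le2\vartheta,\qquad\Big|\Psi_j-\frac{\chi(u-j)}{\pi^2}\Big|\le\frac\vartheta2, \tag{8}$$

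where $\chi(x)=\frac1M\sum_{l=0}^{M-1}\cos(2\pi lx/M)$.

The function $\chi$ is $\pi$-Lipschitz. It equals $1$ at zero and vanishes at the other integers in $(-M,M)$. Summing a geometric series shows that

$$|\chi(x)|\le\frac1{M\sin(\pi/(2M))}\le\frac1{\sqrt2}<0.71\qquad\text{for }\tfrac12\le|x|\le M-1. \tag{9}$$

**Step 3: Exact ties.** Let $\Lambda_j=\{\lambda\in\Lambda:|u-j|\le\frac12\}$ and $f_j(b)=\min_{\Lambda_j}\mathcal R_b$. Restrict $b$ to the simplex $\{b\ge0:\sum_jb_j=1/M\}$. On $\Lambda_j$, with $x=u-j$, the bounds (8) imply

$$\Big|\mathcal R_b-\frac13-4x^2-\frac{b_j}{\pi^2}\Big|\le\frac{|x|}{\pi M}+3\vartheta. \tag{10}$$

Minimizing over $\Lambda_j$ gives

$$-\frac1{16\pi^2M^2}-3\vartheta\ \le\ f_j(b)-\frac13-\frac{b_j}{\pi^2}\ \le\ 3\vartheta.$$

Some coordinate satisfies $b_i\ge M^{-2}$. So if $b_j=0$, then

$$f_i(b)-f_j(b)\ge\frac{15}{16\pi^2M^2}-6\vartheta>0.$$

The closed sets $C_j=\{b:f_j(b)=\max_if_i(b)\}$ therefore satisfy the hypothesis of Fact A.4. Let $b^*$ lie in all of them. Then all $f_j(b^*)$ are equal, so every $\Lambda_j$ contains a global minimizer $\lambda^{(j)}$ of $\mathcal R_{b^*}$.

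By (10), the offset $x$ of $\lambda^{(j)}$ satisfies $4x^2-|x|/(\pi M)\le6\vartheta$. Thus $|x|\le\frac1{4\pi M}+\sqrt{1.5\vartheta}\le0.041$, and $\chi(x)\ge0.87$. By (8) and (9),

$$\Psi_j(\lambda^{(j)})-\Psi_j(\lambda)\ge\frac{0.16}{\pi^2}-\vartheta\ge\frac1{100}\qquad\text{whenever }|u(\lambda)-j|\ge\tfrac12. \tag{11}$$

**Step 4: Reduction to testing.** Let $\alpha=400\epsilon/H'$, which is at most $\frac12$ for small $c$. Consider the $M$ distributions $\mathcal D_{b^*-\alpha e_j}$.

Under the $j$th distribution, the normalized risk is $\mathcal R_{b^*}-\alpha\Psi_j$. Since $\lambda^{(j)}$ minimizes $\mathcal R_{b^*}$, inequality (11) shows that every $\lambda$ with $|u-j|\ge\frac12$ has excess expected loss at least $H'\alpha/200=2\epsilon$. Rounding the learner's value of $u$ therefore recovers $j$ with probability at least $1-\delta$.

For any two of these distributions, the conditional means of $Y$ lie in $[\frac14,\frac34]$ and differ by at most $\alpha/2$. We use the inequality

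$$\mathrm{KL}\big(\mathrm{Ber}(s)\,\|\,\mathrm{Ber}(s')\big)\le\frac{(s-s')^2}{s'(1-s')}.$$

By data processing, the KL divergence between the two distributions is at most $\frac12\cdot\frac{16}3\cdot\frac{\alpha^2}4\le\alpha^2$. As $\delta\le\frac18$, Fact A.3 yields

$$N\alpha^2\ge\max\Big\{\log2,\ \frac13\log\frac1\delta\Big\},\qquad N\alpha^2+\log2\ge\frac78\log M.$$

Hence $N=\Omega\big(\alpha^{-2}(\log M+\log\frac1\delta)\big)$. Since $\log M=\Omega(D)$ and $\alpha=O(\rho^2\epsilon/H)$, the theorem follows. $\square$
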